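# Quadratic Communication Lower Bounds for Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two parties who split a training set in $\mathbb R^d$ must exchange $\tilde\Omega(d^2)$ bits to agree on a halfspace with small constant error. The bound holds for randomized protocols with any number of rounds, even when there are only $O(d)$ examples and they are separable with margin $d^{-3/2}$. It is tight up to polylogarithmic factors. The same bound holds for minimizing the sum of two convex functions to inverse-polynomial accuracy, which closes, up to such factors, the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987. The proof shows that the sum of two independent Hermitian matrices of high entropy is likely to have an eigenvalue very close to zero.

## 1 Introduction

When the examples for a learning problem are held by different machines, communication is often the main cost of training. The basic case is linear classification with two parties. Alice and Bob each hold labeled points in $\mathbb R^d$, and they want a halfspace that fits both sets.

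A halfspace can be written down with about $d$ numbers, but the known general protocols send about $d^2$. They either exchange $d$ examples or run $d$ steps of a cutting-plane method. Tsitsiklis and Luo [TL87] met the same gap for convex optimization. Quadratic lower bounds are known for one-way protocols, and for instances that require exponentially fine accuracy. To our knowledge, for interactive protocols at inverse-polynomial margin or accuracy, the published lower bounds are nearly linear in $d$.

We show that $d^2$ is the right answer. The difficulty is that a solution is short and easy to check, so there are large sets of inputs on which one answer is evidently correct. We therefore pass to a question with no evident short certificate: does the sum of Alice's matrix and Bob's matrix have *no* eigenvalue near zero? A classification protocol answers this question when run on a random instance built from the two matrices. We prove that after a short conversation, the parties cannot be confident that such an eigenvalue is absent.

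Figure 1 lists the results. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$.

| Problem | Previous lower bound | Lower bound here | Upper bound |
|---|---|---|---|
| finding a halfspace, margin $d^{-3/2}$ | $\tilde\Omega(d)$ | $\tilde\Omega(d^2)$, Cor. 2.5 | $\tilde O(d^2)$ |
| convex minimization, accuracy $d^{-2}$ | $\tilde\Omega(d)$ [TL87] | $\tilde\Omega(d^2)$, Cor. 2.6 | $\tilde O(d^2)$ [TL87] |
| finding a halfspace in $p$ passes (space) | $\Omega(d^2)$ for $p=1$ [DKS19] | $\tilde\Omega(d^2/p)$, Cor. 2.7 | |

*Figure 1: Our results. All bounds are in bits.*

**Formal Description: Protocols.** A protocol may use public coins, any number of rounds, and unlimited local computation. Its cost is the largest number of bits it ever sends. It must succeed with probability at least $2/3$ on every admissible input, and its output must be known to both parties. Protocols with real inputs are assumed measurable.

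**Formal Description: Classification.** We multiply each point by its label, so that an example is a vector $p$ in the unit ball of $\mathbb R^d$. A vector $w$ *errs* on $p$ if $\langle p,w\rangle\le0$. A set of examples has *margin* $\gamma$ if some unit vector $w$ has $\langle p,w\rangle\ge\gamma$ for all of them.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all large $d$. Alice and Bob each hold $O(d)$ examples in $\mathbb R^d$, with $O(\log d)$ bits per coordinate. Any protocol that distinguishes between the cases*

1. *the union of the examples has margin $d^{-3/2}$, and*
2. *every $w$ errs on at least a $1/12$ fraction of the examples*

*has cost at least $d^2/\log^C d$.*

The constant $C$ given by our proof is very large, and we have not tried to reduce it.

### 1.1 Related work

Tsitsiklis and Luo [TL87] studied deterministic protocols for minimizing $f+g$, where Alice holds $f$ and Bob holds $g$. For general Lipschitz convex functions, their lower bound is $\tilde\Omega(d)$ and their upper bound is $\tilde O(d^2)$ at inverse-polynomial accuracy.

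Distributed learning of halfspaces was taken up by Balcan *et al.* [BBFM12] and Daumé *et al.* [DPSV12], and later by Kane *et al.* [KLMY19]. Braverman *et al.* [BKMS21] gave nearly tight bounds for improper learning in terms of the size of a finite domain known to both parties. Their lower bound carries no margin guarantee.

Vempala, Wang and Woodruff [VWW20] obtained quadratic lower bounds for exact linear systems and linear programs. Such bounds rest on exact rank computations, as in the finite-field results [SW12, SS24], and the margin of the instances can be exponentially small. Dagan, Kur and Shamir [DKS19] proved quadratic bounds that do allow a good margin, but only for one pass over the data.

Much more is known when the algorithm is restricted to matrix-vector products. In that model $\tilde O(\gamma^{-2/3})$ products suffice for classification [KOS26], and lower bounds appear in [KS25, WF26]. The work closest to our argument is that of Braverman, Hazan, Simchowitz and Woodworth [BHSW20]. They showed that linear regression needs $\Omega(d)$ products, by a reduction from estimating the smallest eigenvalue of a Wishart matrix. We follow them in reducing from an eigenvalue problem, and in using a Schur complement to discard known directions.

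A protocol, however, can send arbitrary functions of its input. To handle this we use the corruption method [Yao83, Raz92], together with a subspace version of the density-restoring partitions used in lifting theorems [GLMWZ16, GPW17]. The fact that a large set keeps its variance in most directions was used for the gap-Hamming problem [CR12, Vid12]. Controlling a Stieltjes transform one scale at a time is standard in proofs of the local semicircle law [ESY09]. Those proofs assume independent entries, whereas ours uses only the independence of the two summands and bounds on their entropy and density.

## 2 Linear Classification and the Smallest Eigenvalue

We first fix notation. Let $\mathcal H_n$ be the real vector space of $n\times n$ Hermitian matrices, which has dimension $n^2$. Put $\tau(X)=\operatorname{tr}(X)/n$, and give $\mathcal H_n$ the inner product $\langle X,Y\rangle=n^2\tau(XY)$. Let $\mathcal G_n(v)$ be the centered Gaussian law on this space with covariance $v$ times the identity. Thus $\mathcal G_n(1)$ is the Gaussian unitary ensemble (GUE), whose spectrum fills $[-2,2]$.

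We write $|\cdot|$ for the norm of an inner product, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The smallest absolute value of an eigenvalue of $H$ is $\sigma(H)$. Throughout, $N$ is a sufficiently large integer, and

$$\ell=\ln N,\qquad L=\ell^{16},\qquad \delta=L^{-28},\qquad \varepsilon=\delta^{32},\qquad \theta=L^7/N .$$

Constants in $O(\cdot)$ are absolute. The standard results we use are stated in Appendix A.

### 2.1 The Spectral Gap Problem

**Definition 2.1.** In the *spectral gap problem*, Alice holds $A\in\mathcal H_N$ and Bob holds $B\in\mathcal H_N$. Put $H=A+B$.

- The pair is a YES instance if $\|A\|,\|B\|\le3$ and $\|H^{-1}\|_F\le 1/(L\theta)$.
- The pair is a NO instance if $\|A\|>3$, or $\|B\|>3$, or $\sigma(H)\le\theta$.

Our hard distribution takes $A\sim\mathcal G_N(\delta)$ and $B\sim\mathcal G_N(1-\delta)$ independently, so that $H$ is a GUE matrix. The key lemma says that every large rectangle contains many NO instances. It is proven in §3 and §4.

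**Lemma 2.2 (Rectangle Lemma).** *For all measurable $f,g:\mathcal H_N\to[0,1]$,*

$$\mathbf E\big[f(A)g(B)\mathbf 1_{\rm NO}\big]\ \ge\ \tfrac14\,\mathbf E f(A)\,\mathbf E g(B)-e^{-\varepsilon^2N^2/10}.$$

We also need YES instances not to be too rare. This is proven in Appendix B.

**Lemma 2.3.** $\Pr[{\rm YES}]\ge \pi_0:=\exp(-L^{34})$.

**Theorem 2.4 (Main Theorem).** *Any protocol for the spectral gap problem has cost $\Omega(\varepsilon^2N^2/L^{34})=\tilde\Omega(N^2)$.*

*Proof.* Take a protocol of cost $c$. Repetition reduces its error to $\pi_0/20$, at cost $c'=O(cL^{34})$. Fix the coins so that, under the hard distribution, the probability of rejecting a YES instance or accepting a NO instance is at most $\pi_0/20$.

The accepted inputs form at most $2^{c'}$ disjoint rectangles. By Lemma 2.3, their total probability is at least $19\pi_0/20$. Summing Lemma 2.2 over these rectangles gives

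$$\frac{\pi_0}{20}\ \ge\ \frac{19\pi_0}{80}-2^{c'}e^{-\varepsilon^2N^2/10}.$$

Hence $c'=\Omega(\varepsilon^2N^2)$. ∎

### 2.2 Proof of Theorem 1.1

Let $N=\lfloor(d-1)/4\rfloor$. We use a classification protocol, amplified to error $0.01$, to solve the spectral gap problem. The parties first check that $\|A\|,\|B\|\le3$, and reject otherwise.

Identify $\mathbb C^N$ with $\mathbb R^{2N}$. With public coins, draw a standard complex Gaussian vector $\xi\in\mathbb C^N$, and independent uniform unit vectors $r_1,\dots,r_k\in\mathbb R^{2N}$. Here $k$ is a large constant times $N$. For fixed $v$, we have $|\langle r_i,v\rangle|\ge|v|/(4\sqrt N)$ with probability at least $0.7$. These events, as $v$ varies, form a class of VC dimension $O(N)$. So with probability $1-o(1)$,

$$\text{for every } v,\text{ at least } k/2 \text{ indices } i \text{ have } |\langle r_i,v\rangle|\ge |v|/(4\sqrt N). \tag{1}$$

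Also $\theta|\xi|\le1$ with probability $1-o(1)$. The parties reject if this fails.

Put $\omega=1/(200\sqrt N)$. The unknown is $w=(x,y,t)\in\mathbb C^N\times\mathbb C^N\times\mathbb R$, and any remaining coordinates are unused. For each $i$ and each sign, the parties form the homogeneous inequalities

$$\text{Alice:}\quad \pm\langle r_i,x\rangle<\omega t,\qquad \pm\langle r_i,Ax-y\rangle<\theta\omega t,$$

$$\text{Bob:}\quad \pm\langle r_i,Bx+y-\theta t\xi\rangle<\theta\omega t .$$

Each has the form $\langle p,w\rangle>0$ with $|p|\le4$. The $6k$ vectors $p/5$ are the examples. Appendix C shows that they may be rounded.

*YES instances.* Let $x=\theta H^{-1}\xi$. Then $\mathbf E|x|^2\le L^{-2}$, so $|x|\le10/L$ with probability at least $0.99$. In that case, with probability $1-o(1)$, all $i$ have $|\langle r_i,x\rangle|\le\omega/2$. The vector $w=(x,Ax,1)$ has norm at most $2$ and satisfies every inequality with slack at least $\theta\omega$. The margin is therefore at least $\theta\omega/10\ge2d^{-3/2}$.

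*NO instances.* Let $e$ be a unit vector with $|He|\le\theta$. Suppose that (1) holds and that some $w$ violates fewer than $k/2$ inequalities. Applying (1) to each of the three families gives

$$|x|<t/50,\qquad |Ax-y|<\theta t/50,\qquad |Bx+y-\theta t\xi|<\theta t/50. \tag{2}$$

So $t>0$, and

$$\theta t\,|e^*\xi|\le|e^*Hx|+|Hx-\theta t\xi|\le 3\theta t/50 .$$

But $|e^*\xi|\ge0.1$ with probability at least $0.99$. Hence, with probability $0.99-o(1)$, every $w$ errs on at least $k/2$ of the $6k$ examples.

The reduction thus errs with probability less than $1/3$, and Theorem 2.4 applies. ∎

### 2.3 Implications for Learning, Optimization and Streaming

**Corollary 2.5 (Proper learning).** *Suppose the examples are promised to have margin $d^{-3/2}$. Finding a vector $w$ that errs on less than a $1/12$ fraction of them takes $\tilde\Theta(d^2)$ bits.*

*Proof.* For the lower bound, run the learner on an instance of Theorem 1.1, and have the parties exchange their error counts.

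For the upper bound we use the center-of-gravity method. Let $w_*$ achieve margin $\gamma$. The parties maintain a convex set, initially the unit ball. If its centroid errs on an example $p$, the owner sends a net point $\hat p$ within $\gamma/8$ of $p$, using $O(d\log(1/\gamma))$ bits. Both then add the constraint $\langle\hat p,w\rangle>\gamma/8$.

This constraint removes the centroid, and so a constant fraction of the volume by Grünbaum's inequality. It keeps the ball of radius $\gamma/8$ about $w_*/2$. So after $O(d\log(1/\gamma))$ rounds the centroid makes no error. ∎

In particular, the lower bound applies to proper PAC learning with constant error. It also holds for halfspaces with a bias term, with $1/24$ in place of $1/12$: present each $p$ with label $+1$ and also $-p$ with label $-1$.

**Corollary 2.6 (Convex minimization).** *Suppose Alice and Bob hold convex quadratics $f$ and $g$ on the unit ball of $\mathbb R^d$, with gradients and Hessians of norm $O(1)$. Minimizing $f+g$ to additive error $d^{-2}$ takes $\tilde\Omega(d^2)$ bits.*

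*Proof.* With $\xi$ and the initial checks as in §2.2, take

$$f(x,y)=|Ax-y|^2,\qquad g(x,y)=|Bx+y-50\theta\xi|^2 .$$

For a YES instance, the minimum is $0$ with probability at least $0.99$. For a NO instance with $|e^*\xi|\ge0.1$, every point of the ball has $|Hx-50\theta\xi|\ge4\theta$, and so $f+g\ge8\theta^2\ge 8d^{-2}$. The parties can tell the cases apart by exchanging rounded function values at the output point. ∎

The ball can be replaced by a cube, as in [TL87], by adding the penalty $(|(x,y)|-1)_+^2$ to $f$ and rescaling. This changes the accuracy by a polynomial factor.

**Corollary 2.7 (Streaming).** *A randomized $p$-pass algorithm for the problem of Theorem 1.1 or Corollary 2.5 needs $\tilde\Omega(d^2/p)$ bits of space.*

*Proof.* The parties simulate it by passing its memory $2p$ times. ∎

## 3 From Rectangles to Spread Matrices

A large rectangle can fix the action of both matrices on a few vectors, and so fix a few eigenvalues. We remove such vectors one at a time, until Bob's matrix has the following property.

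**Definition 3.1.** A random $B\in\mathcal H_n$ is *spread* if, for every unit vector $v$, the law of $Bv$ is at most $e^{\varepsilon n}$ times its law under $\mathcal G_n(1-\delta)$.

The next theorem is proven in §4. Here KL denotes relative entropy.

**Theorem 3.2.** *Let $N/2\le n\le N$. Let $A,B\in\mathcal H_n$ be independent random matrices, and let $S\in\mathcal H_n$ be fixed. Assume that*

- ${\rm KL}(A\,\|\,\mathcal G_n(\delta))\le\varepsilon n^2$ *and* ${\rm KL}(B\,\|\,\mathcal G_n(1-\delta))\le\varepsilon n^2$;
- $B$ *is spread;*
- $\operatorname{rank}S\le\varepsilon n$ *and* $\|S\|\le n^3$.

*Then $\sigma(A+B+S)\le10L^6/n$ with probability $1-o(1)$, uniformly over these choices.*

**Proof of Lemma 2.2.** Put

$$T=\lfloor\varepsilon N/2\rfloor,\qquad p_t=\tfrac12(1-1/N)^{T-t},\qquad \Delta_t=e^{-\varepsilon N(T-t)/4}.$$

Fix a subspace $V\subset\mathbb C^N$ of dimension $t\le T$, and fix the action of $A$ and of $B$ on $V$. The remaining randomness is in the compressions $A',B'$ to $V^\perp$. With $n=N-t$, these are independent, and have laws $\mathcal G_n(\delta)$ and $\mathcal G_n(1-\delta)$ after multiplication by $\sqrt{N/n}$.

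We claim that for every such fixing, and all $f,g$ with values in $[0,1]$,

$$\mathbf E[f(A')g(B')\mathbf 1_{\rm NO}]\ge p_t\,\alpha\beta-\Delta_t,\qquad\text{where }\alpha=\mathbf Ef(A'),\ \beta=\mathbf Eg(B'). \tag{3}$$

The case $t=0$ gives the lemma. We use downward induction on $t$. The claim is trivial if $t=T$, or if $\min(\alpha,\beta)\le\Delta_t$, so assume that neither holds.

*Splitting $g$.* For a unit vector $v\in V^\perp$ and a function $h$, let

$$Y_v(h)=\{y:\ \mathbf E[h(B')\mid B'v=y]>e^{\varepsilon N/4}\beta\}.$$

Start with $g_0=g$. At step $j$, choose $v_j$ for which $\Pr[B'v\in Y_v(g_{j-1})]$ is at least half of its supremum over $v$. Call this probability $\pi_j$, and put

$$h_j=g_{j-1}\,\mathbf 1[B'v_j\in Y_{v_j}(g_{j-1})],\qquad g_j=g_{j-1}-h_j .$$

We have $\mathbf Eh_j\ge e^{\varepsilon N/4}\beta\pi_j$ and $\sum_j\mathbf Eh_j\le\beta$. Hence $\sum_j\pi_j\le e^{-\varepsilon N/4}$. In particular $\pi_j\to0$, so the limit $g_\infty$ satisfies

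$$\mathbf E[g_\infty(B')\mid B'v]\le e^{\varepsilon N/4}\beta\quad\text{almost surely, for every unit } v\in V^\perp. \tag{4}$$

*The removed pieces.* Condition on $A'v_j$ and $B'v_j$. When $B'v_j\in Y_{v_j}(g_{j-1})$, apply the inductive hypothesis to the span of $V$ and $v_j$. Averaging gives

$$\mathbf E[fh_j\mathbf 1_{\rm NO}]\ge p_{t+1}\,\alpha\,\mathbf Eh_j-\pi_j\Delta_{t+1}.$$

Summing over $j$, and writing $\beta_\infty=\mathbf Eg_\infty$, we get

$$\mathbf E[f\,(g-g_\infty)\mathbf 1_{\rm NO}]\ge p_{t+1}\,\alpha(\beta-\beta_\infty)-\Delta_t. \tag{5}$$

If $\beta_\infty<\beta/N$, this proves (3).

*The remainder.* Otherwise, draw $A'$ and $B'$ with densities $f/\alpha$ and $g_\infty/\beta_\infty$ relative to their Gaussian laws. By (5), it is enough to show that this gives a NO instance with probability at least $1/2$.

Write $H$ in blocks with respect to $V\oplus V^\perp$, so that $H_{22}=A'+B'$ and the other blocks are fixed. If $\|H_{21}\|>6$, the instance is always NO, so assume $\|H_{21}\|\le6$. By moving its eigenvalues, replace $H_{11}$ with a Hermitian $\tilde H_{11}$ such that $\|\tilde H_{11}-H_{11}\|\le N^{-2}$ and $\|\tilde H_{11}^{-1}\|\le N^2$. Put

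$$S=-H_{21}\tilde H_{11}^{-1}H_{12}.$$

This matrix has rank at most $t\le\varepsilon n$ and norm at most $36N^2$.

After scaling by $\sqrt{N/n}$, the matrices $A',B',S$ satisfy the hypotheses of Theorem 3.2. Indeed, both relative entropies are at most $\ln(N/\Delta_t)\le\varepsilon n^2$. Also $B'$ is spread by (4), since $Ne^{\varepsilon N/4}\le e^{\varepsilon n}$.

So with probability $1-o(1)$ there is a unit vector $y$ with $|(A'+B'+S)y|\le20L^6/N$. The vector $x=(-\tilde H_{11}^{-1}H_{12}y,\ y)$ then has $|x|\ge1$ and

$$|Hx|\le 20L^6/N+N^{-2}|x|\le\theta|x| .$$

The instance is NO, as required. ∎

## 4 Small Eigenvalues of a Sum

In this section $n,A,B,S$ are as in Theorem 3.2, and $H=A+B+S$. For $X\in\mathcal H_n$, let $\mu_X$ be the empirical distribution of its eigenvalues. For $\operatorname{Im}z>0$, let $m_X(z)=\tau((X-z)^{-1})$. We often use the elementary bound

$$|m_X'(z)|\le \operatorname{Im}m_X(z)/\operatorname{Im}z. \tag{6}$$

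### 4.1 Intuition

Up to a factor of $\pi$, the quantity $\operatorname{Im}m_H(x+i\eta)$ is the density of eigenvalues near $x$ at resolution $\eta$. Its derivative in $\eta$ is $\operatorname{Re}m_H'$. A very negative derivative means that the eigenvalues form a cluster.

Add a little Gaussian noise $Z$ to Alice's matrix, and show an observer her noisy matrix and Bob's exact one. Since $A$ has high entropy, the observer can predict $Z$ in only a small fraction of directions, and these directions do not depend on $B$. Since $B$ is spread, the directions formed from eigenvectors of the noisy sum mostly avoid them. So the noise keeps almost all of its variance in the eigenvector directions.

A cluster in the spectrum of $H$, however, would make the noise unusually small in exactly those directions. Hence there are no clusters, at any scale above ${\rm polylog}(n)/n$. Finally, the eigenvalues pushed out of a gap must pile up somewhere, so there is no gap either.

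### 4.2 Probabilistic Lemmas

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and let $W_1$ be the Wasserstein distance.

**Lemma 4.1.** $\mathbf E\,W_1(\mu_{A+B},\mu_{sc})=O(\delta^{16})$, *and* $\mathbf E\,\tau((A+B)^2)=O(1)$.

*Proof.* Apply Fact A.1 to $A$ and $B$ separately. This couples $A+B$ with a GUE matrix $W$ so that $\mathbf E\,\tau((A+B-W)^2)=O(\varepsilon)$. Now use Facts A.2 and A.3. ∎

For the rest of this subsection, fix $z=x+i\eta$ with

$$|z|\le\delta^6,\qquad \eta\ge L^5/n. \tag{7}$$

Let $s=\eta/L^6$, and draw $Z\sim\mathcal G_n(1)$ independently of $A$ and $B$. Put

$$\tilde A=A+\sqrt s\,Z,\qquad D=\tilde A+B+S=H+\sqrt s\,Z,\qquad m_D(z)=a+ib,$$

$$P=(D-xI)^2+\eta^2I,\qquad F=\eta P^{-1}.$$

Thus $\tau(F)=b$. Let $Y$ be the positive semidefinite operator on $\mathcal H_n$ whose quadratic form is

$$q(X)=\tau(FXFX).$$

We write $\operatorname{Tr}$ for the trace of an operator on $\mathcal H_n$. Then $\operatorname{Tr}Y=b^2$; see (15).

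Let $\Sigma$ be the conditional covariance of $Z$ given $\tilde A$, and let $Q=({\rm Id}-\Sigma)_+$ be the positive part. So $Q$ depends only on $\tilde A$, and $0\preceq Q\preceq{\rm Id}$. It records the variance that the observer has removed.

**Lemma 4.2.** $\mathbf E\operatorname{Tr}Q=O(\delta^2n^2)$.

*Proof.* If $A$ had law $\mathcal G_n(\delta)$, then $Z$ given $\tilde A$ would be Gaussian with covariance $\lambda_0{\rm Id}$, where $\lambda_0=\delta/(\delta+s)$. Let $k(\tilde A)$ be the relative entropy of the true conditional law with respect to this Gaussian. By the chain rule, $\mathbf E\,k(\tilde A)\le\varepsilon n^2$.

Write the eigenvalues of $\Sigma$ as $\lambda_0r_j$. Gaussians maximize entropy for a given covariance, so

$$k(\tilde A)\ge\tfrac12\sum_j(r_j-1-\ln r_j)\ge\tfrac14\sum_j(1-r_j)_+^2 .$$

Also $(1-\lambda_0r_j)_+\le(1-\lambda_0)+(1-r_j)_+$. Cauchy–Schwarz now gives $\mathbf E\operatorname{Tr}Q\le n^2(s/\delta+2\sqrt\varepsilon)$. ∎

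The next lemma is the only place where we use that $B$ is spread.

**Lemma 4.3.** $\mathbf E\big[\operatorname{Tr}(QY)/b^2\big]=O(\sqrt\delta)$.

*Proof.* **The determinant.** Let $\mathcal E$ be the event $\ln\det P\le-n+4\delta n$. We first show that $\Pr[\mathcal E^c]=O(\delta)$.

Put $\varphi(\lambda)=\ln(\lambda^2+\delta^2)$ and $M=D-xI-S$. Since $\eta\le\delta$, we have $\ln\det P\le n\,\tau(\varphi(M+S))$. By Lemma 4.1, Fact A.2 and (7),

$$\mathbf E\,W_1(\mu_M,\mu_{sc})=O(\delta^3).$$

The function $\varphi$ is $(1/\delta)$-Lipschitz, and $\int\varphi\,d\mu_{sc}\le-1+2\delta$ by Fact A.4. So with probability $1-O(\delta)$, we have both $\tau(\varphi(M))\le-1+3\delta$ and $\|M\|\le n$. On $[-2n^3,2n^3]$, the total variation of $\varphi$ is $O(\ell)$. By Fact A.2, adding $S$ then changes $\tau(\varphi(M))$ by $O(\varepsilon\ell)\le\delta$, and $\mathcal E$ holds.

**A random direction.** Given $\tilde A$ and $B$, draw independent complex Gaussian vectors $u,v$ with covariance $F/\operatorname{tr}F$. Let $\hat u,\hat v$ be their normalizations. Integrating out the radius shows that, relative to the uniform law on the sphere, $\hat u$ has density

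$$\frac{\det P}{(e^*Pe)^n}=\frac{\det P}{(|(D-xI)e|^2+\eta^2)^n}$$

at the unit vector $e$.

Now fix $\tilde A$ and average over $B$. The vector $(D-xI)e$ is a translate of $Be$ within the real space $\{y:e^*y\in\mathbb R\}$, which has dimension $2n-1$. Since $B$ is spread, this vector has Lebesgue density at most

$$e^{\varepsilon n}\Big(\frac{n}{\pi(1-\delta)}\Big)^{n-1/2}.$$

We also have

$$\int_{\mathbb R^{2n-1}}\frac{dy}{(|y|^2+\eta^2)^n}=\frac{\pi^n}{\eta\,\Gamma(n)},\qquad \Gamma(n)\ge\sqrt{2\pi}\,n^{n-1/2}e^{-n}.$$

So the law of $\hat u$ given $\tilde A$, restricted to $\mathcal E$, has density at most

$$e^{-n+4\delta n}\cdot e^{\varepsilon n}(1-\delta)^{-n}e^n/\eta=e^{O(\delta n)}. \tag{8}$$

The same holds for $\hat v$.

**Overlap with $Q$.** Define $\Theta(u,v)=(uv^*+vu^*)/\sqrt{2n}\in\mathcal H_n$. This map is real-bilinear, and $|\Theta(u,v)|\le\sqrt2\,|u||v|$. Write $\hat\Theta=\Theta(\hat u,\hat v)$.

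Fix $\tilde A$ with $\Pr[\mathcal E\mid\tilde A]\ge1/2$, and condition on $\mathcal E$. The cases excluded have total probability $O(\delta)$. By (8) and Fact A.1, we can couple $\hat u,\hat v$ with unit vectors $u',v'$, each uniformly distributed, so that

$$\mathbf E|\hat u-u'|^2+\mathbf E|\hat v-v'|^2=O(\delta).$$

The vectors $u'$ and $v'$ need not be independent. Let $\Theta'=\Theta(u',v')$, and let $\Theta''$ be an independent copy of it.

The number $\langle\Theta',\Theta''\rangle$ is half the sum of four terms. Each term is a product of two inner products, each taken between independent uniform unit vectors. Such an inner product has fourth absolute moment at most $2/n^2$. Hence $\mathbf E\langle\Theta',\Theta''\rangle^2\le8/n^2$. This is the squared Frobenius norm of the second-moment operator of $\Theta'$. Since $\operatorname{Tr}Q^2\le\operatorname{Tr}Q$, we obtain

$$\mathbf E\langle\Theta',Q\Theta'\rangle\le3\sqrt{\operatorname{Tr}Q}\,/n .$$

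Also $\langle\hat\Theta,Q\hat\Theta\rangle\le2\langle\Theta',Q\Theta'\rangle+2|\hat\Theta-\Theta'|^2$. We average over $\tilde A$, using Lemma 4.2, and use $\langle\hat\Theta,Q\hat\Theta\rangle\le2$ in the excluded cases. The result is

$$\mathbf E\langle\hat\Theta,Q\hat\Theta\rangle=O(\delta).$$

Finally, given $\tilde A$ and $B$, we have $\mathbf E\langle\Theta(u,v),X\rangle^2=q(X)/b^2$ for every $X\in\mathcal H_n$. Therefore

$$\mathbf E\big[\operatorname{Tr}(QY)/b^2\big]=\mathbf E\big[|u|^2|v|^2\langle\hat\Theta,Q\hat\Theta\rangle\big]\le\big(\mathbf E|u|^4|v|^4\big)^{1/2}\big(2\,\mathbf E\langle\hat\Theta,Q\hat\Theta\rangle\big)^{1/2}.$$

Since $\mathbf E|u|^4|v|^4\le4$, the lemma follows. ∎

We now define a smooth test for a cluster. Let $w(X)\in[0,1]$ be a smooth function of the two quantities $m_X(z)$ and $\eta\operatorname{Re}m'_X(z)$, such that

- $w=1$ if $|m_X(z)|\le L$ and $\eta\operatorname{Re}m_X'(z)\le-1/L$;
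- $w=0$ unless $|m_X(z)|\le2L$ and $\eta\operatorname{Re}m_X'(z)\le-1/(2L)$.

We can choose it with first derivatives $O(L)$ and second derivatives $O(L^2)$ in these quantities. The next lemma is a Gaussian integration by parts, and is proven in Appendix B.

**Lemma 4.4.** *For every fixed $H$, with expectations over $Z$,*

$$\mathbf E\big[w(D)\,q(Z+2\sqrt s\,aI)\big]=\mathbf E\big[w(D)\,b^2\,(1+2s\operatorname{Re}m_D'(z))\big]+O\Big(\frac{sL^3}{n^2\eta^3}\Big), \tag{9}$$

$$|\mathbf E\,w(D)-w(H)|=O(sL^3/\eta). \tag{10}$$

Combining these lemmas shows that clusters are rare. Define

$$\Phi(z)=\big(-\operatorname{Im}z\cdot\operatorname{Re}m_H'(z)\big)_+\ \mathbf 1\big[|m_H(z)|\le L\big].$$

**Lemma 4.5.** *If $z$ satisfies (7), then $\mathbf E\,\Phi(z)\le2/L$.*

*Proof.* Condition on $\tilde A$ and $B$. This fixes $D$, $a$ and $Y$. Since $B$ is independent of $(A,Z)$, the conditional covariance of $Z$ is still $\Sigma\succeq{\rm Id}-Q$. Hence

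$$\mathbf E\big[q(Z+2\sqrt s\,aI)\mid\tilde A,B\big]\ge\operatorname{Tr}(\Sigma Y)\ge b^2-\operatorname{Tr}(QY).$$

Multiply by $w(D)$ and take expectations. Where $w(D)\neq0$, we have $1/(2L)\le b\le2L$, by (6). So (9) and Lemma 4.3 give

$$\frac{s}{4L^3\eta}\,\mathbf Ew(D)\le-\mathbf E\big[2s\,w(D)\,b^2\operatorname{Re}m_D'(z)\big]\le O(L^2\sqrt\delta)+O\Big(\frac{sL^3}{n^2\eta^3}\Big).$$

It follows that

$$\mathbf Ew(D)=O\big(L^{11}\sqrt\delta+L^6/(n\eta)^2\big)=O(L^{-3}).$$

By (10), also $\mathbf Ew(H)=O(L^{-3})$. By (6), $\Phi(z)\le1/L+L\,w(H)$, which gives the lemma. ∎

### 4.3 Proof of Theorem 3.2

Write $m=m_H$, and put

$$\rho(y)=\operatorname{Im}m(iy),\qquad \kappa(y)=y\rho'(y)=y\operatorname{Re}m'(iy),\qquad \eta_0=L^6/n,\qquad \eta_1=\delta^7 .$$

We show that $\rho\le2$ on $[\eta_0,\infty)$ and that $\rho(\eta_0)\ge1/2$. These two facts force a small eigenvalue.

**The good event.** By Lemma 4.1, $W_1(\mu_{A+B},\mu_{sc})\le\delta^{15}$ with probability $1-o(1)$. As functions of $\lambda$, both $1/(\lambda-iy)$ and $y/(\lambda-iy)^2$ are $O(y^{-2})$-Lipschitz and have total variation $O(1/y)$. Facts A.2 and A.4 then give

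$$|m(iy)|\le1+O(\delta)\ \text{ for } y\ge\eta_1,\qquad \rho(\eta_1)\ge1-O(\delta),\qquad |\kappa|=O(\delta)\ \text{ on }[\eta_1,2\eta_1]. \tag{11}$$

For $y\in[\eta_0,\eta_1]$, let $h=y/\ell^3$ and $X=\ell^6y$, and define

$$R(y)=\frac1h\int_{-X}^{X}\Phi(x+ih)\,dx .$$

All these points $x+ih$ satisfy (7), as do the points $iy$. Lemma 4.5 gives $\mathbf ER(y)=O(\ell^{-7})$. By Markov's inequality, with probability $1-o(1)$,

$$\int_{\eta_0}^{\eta_1}\big(\Phi(iy)+R(y)\big)\frac{dy}y\le\ell^{-2}. \tag{12}$$

Assume (11) and (12). The rest of the proof is deterministic.

**The upper bound.** Suppose that $\rho\le2$ on $[y,\eta_1]$, where $y\ge\eta_0$. Integrating (6) gives $|m(iy')|\le3\ell\le L$ for all $y'$ in this interval. So $-\kappa(y')\le\Phi(iy')$ there, and

$$\rho(y)\le\rho(\eta_1)+\ell^{-2}<3/2 .$$

By continuity, it follows that

$$\rho(y)\le2\quad\text{and}\quad|m(iy)|\le3\ell\qquad\text{for all }y\ge\eta_0. \tag{13}$$

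**Comparing adjacent scales.** Fix $y\in[\eta_0,\eta_1]$, with $h$ and $X$ as above. For $z=x+ih$ with $|x|\le X$, every real $\lambda$ satisfies $|\lambda-iy|\le(3X/h)|\lambda-z|$. Hence

$$|m(z)-m(iy)|\le2X\cdot\frac{3X}h\cdot\frac{\rho(y)}y\le12\,\ell^{15}.$$

Thus $|m(z)|\le L$, and so $\operatorname{Re}m'(z)\ge-\Phi(z)/h$.

The function $\operatorname{Re}m'$ is harmonic and bounded on $\operatorname{Im}z\ge h$. For $r>0$, the Poisson formula reads

$$r\operatorname{Re}m'(i(h+r))=\frac1\pi\int\frac{r^2}{x^2+r^2}\operatorname{Re}m'(x+ih)\,dx .$$

Subtract the case $r=y-h$ from the case $r=2y-h$. By (6) and (13), the left side becomes $\kappa(2y)-\kappa(y)+O(\ell^{-3})$. The kernel is increasing in $r$, and the difference of the two kernels lies between $0$ and $\min(1,4y^2/x^2)$.

The range $|x|\le X$ therefore contributes at least $-R(y)$. For $|x|>X$ we use (6), and then the Poisson formula for $\operatorname{Im}m$. That range contributes, in absolute value, at most

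$$\frac{8y^2}{Xh}\cdot\frac1\pi\int\frac{X}{x^2+X^2}\operatorname{Im}m(x+ih)\,dx=\frac{8y^2}{Xh}\,\rho(X+h)\le16\,\ell^{-3}.$$

We conclude that

$$\kappa(y)\le\kappa(2y)+R(y)+O(\ell^{-3}). \tag{14}$$

**The lower bound.** Apply (14) at $y,2y,4y,\dots$ until the argument reaches $[\eta_1,2\eta_1]$. This takes at most $2\ell$ steps, and gives

$$\kappa(y)\le O(\ell^{-2})+\sum_{j\ge0:\ 2^jy<\eta_1}R(2^jy).$$

Integrating against $dy/y$ and using (12), we get $\rho(\eta_1)-\rho(\eta_0)\le O(1/\ell)$. So $\rho(\eta_0)\ge1/2$.

Now suppose that every eigenvalue $\lambda$ of $H$ has $|\lambda|>10\eta_0$. Then

$$\frac{\eta_0}{\lambda^2+\eta_0^2}\le\frac15\cdot\frac{10\eta_0}{\lambda^2+(10\eta_0)^2}.$$

This gives $\rho(\eta_0)\le\rho(10\eta_0)/5\le2/5$, a contradiction. ∎

## 5 Concluding Remarks

We have determined, up to polylogarithmic factors, the two-party communication needed to find a halfspace or to minimize a convex function at inverse-polynomial accuracy. In the worst case, neither interaction nor randomness improves much on the cutting-plane method.

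Our proof loses a large power of $\log d$, which we expect can be removed. It does not determine the complexity for margins much larger than $d^{-3/2}$. It also does not cover quantum protocols, or improper learners, whose output need not be a halfspace.

## References

- [APSSS17] M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.
- [BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- [BKMS21] M. Braverman, G. Kol, S. Moran, R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.
- [CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.
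- [Dal12] S. Dallaporta. Eigenvalue variance bounds for Wigner and covariance random matrices. *Random Matrices Theory Appl.*, 2012.
- [DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- [DPSV12] H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
- [EL15] A. Edelman, M. La Croix. The singular values of the GUE (less is more). *Random Matrices Theory Appl.*, 2015.
- [ESY09] L. Erdős, B. Schlein, H.-T. Yau. Local semicircle law and complete delocalization for Wigner random matrices. *Comm. Math. Phys.*, 2009.
- [GLMWZ16] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
- [GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- [KLMY19] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
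- [KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. *STOC*, 2026.
- [KS25] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.
- [OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- [SS24] A. Sherstov, A. Storozhenko. The communication complexity of approximating matrix rank. *FOCS*, 2024.
- [SW12] X. Sun, C. Wang. Randomized communication complexity for linear algebra problems over finite fields. *STACS*, 2012.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- [TL87] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
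- [Vid12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.
- [VWW20] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
- [WF26] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- [Yao83] A. Yao. Lower bounds by probabilistic arguments. *FOCS*, 1983.

## A Main Tools

**Fact A.1 (Transportation inequalities [Tal96, OV00]).** A random vector $X$ can be coupled with $X'\sim\mathcal N(0,v\,{\rm Id})$ so that $\mathbf E|X-X'|^2\le2v\,{\rm KL}(X\|X')$. A random unit vector $u\in\mathbb C^n$ can be coupled with a uniform unit vector $u'$ so that $\mathbf E|u-u'|^2\le{\rm KL}(u\|u')/(n-1)$.

**Fact A.2 (Hoffman–Wielandt and interlacing).** For $X,X'\in\mathcal H_n$, we have $W_1(\mu_X,\mu_{X'})\le\tau((X-X')^2)^{1/2}$. If $\varphi$ has total variation $v$ on an interval containing both spectra, then

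$$|\tau(\varphi(X))-\tau(\varphi(X'))|\le v\operatorname{rank}(X-X')/n .$$

**Fact A.3 (GUE).** Let $W\sim\mathcal G_n(1)$. Then $\Pr[\|W\|>3]\le e^{-\Omega(n)}$. Also $\mathbf E\,W_1(\mu_W,\mu_{sc})=O(\sqrt{\log n}/n)$ [Dal12]. The expected number of eigenvalues in any interval $J$ is $O(n|J|)$ [APSSS17].

**Fact A.4 (Semicircle law).** The Stieltjes transform of $\mu_{sc}$ at $iy$ is $i(\sqrt{y^2+4}-y)/2$, and $\int\ln\lambda^2\,d\mu_{sc}=-1$. Integrating in $y$ gives $\int\ln(\lambda^2+y^2)\,d\mu_{sc}\le-1+2y$.

## B Auxiliary lemmas

### B.1 Proof of Lemma 2.3

The eigenvalues of $H$ have density proportional to $\Delta(\lambda)^2e^{-N\sum_j\lambda_j^2/2}$, where $\Delta$ is the Vandermonde determinant. Put $x_j=\lambda_j^2$. We use the even-odd decomposition of the GUE; see [EL15].

Expand $\Delta(\lambda)$ by Laplace's rule along its even powers, square it, and average over the signs of the $\lambda_j$. The cross terms vanish, so $x$ has density

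$$p(x)\ \propto\ \prod_j x_j^{-1/2}e^{-Nx_j/2}\sum_{|J|=\lceil N/2\rceil}\Delta(x_J)^2\,\Delta(x_{J^c})^2\prod_{j\notin J}x_j .$$

Adding $u>0$ to every $x_j$ does not decrease the sum. Hence

$$p(x+u\mathbf 1)\ge p(x)\exp\Big(-\frac{N^2u}2-\frac12\sum_j\ln(1+u/x_j)\Big).$$

Take $u=K^2/N^2$, with $K=L^{17}$. The last part of Fact A.3 gives

$$\mathbf E\sum_j\ln(1+u/x_j)=O(K),\qquad \mathbf E\sum_j\frac1{x_j+u}=O(N^2/K).$$

On a set of probability at least $1/2$, both sums are at most four times their means. The translate of this set by $u\mathbf 1$ has probability at least $\frac12\exp(-K^2/2-O(K))$. On the translate,

$$\|H^{-1}\|_F^2=O(N^2/L^{17})\le(L\theta)^{-2}.$$

The conditions $\|A\|,\|B\|\le3$ fail with probability $e^{-\Omega(N)}$, and the lemma follows. ∎

### B.2 Proof of Lemma 4.4

Let $(E_\alpha)$ be an orthonormal basis of $\mathcal H_n$. For every complex matrix $X$,

$$\sum_\alpha E_\alpha XE_\alpha=\tau(X)I,\qquad \sum_\alpha\tau(XE_\alpha)E_\alpha=X/n^2. \tag{15}$$

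Write $\partial_X$ for the derivative with respect to $D$ in direction $X$, and put $\partial_\alpha=\partial_{E_\alpha}$. For a matrix-valued function $U$ of $D$, define $\operatorname{div}U=\sum_\alpha\partial_\alpha\tau(E_\alpha U)$. If $U$ is Hermitian and $\phi$ is a scalar function, then (15) gives

$$\operatorname{div}(\phi U)=\phi\operatorname{div}U+n^{-2}\partial_U\phi .$$

Let $G=(D-z)^{-1}$, $m=\tau(G)=a+ib$, and $m'=\tau(G^2)$. Then $F=(G-G^*)/2i=\eta GG^*$. Put $J=(G^2-G^{*2})/2i$.

**Divergences.** From $\partial_XG=-GXG$ and (15), we get $\operatorname{div}G=-m^2$ and $\operatorname{div}G^2=-2mm'$. Since $F^2=F/(2\eta)-(G^2+G^{*2})/4$, it follows that

$$\operatorname{div}J=-2\operatorname{Im}(mm'),\qquad \operatorname{div}F^2=\operatorname{Re}(mm')-\frac{ab}\eta,\qquad \tau(F^2)=\frac12\Big(\frac b\eta-\operatorname{Re}m'\Big). \tag{16}$$

The entries of $Y$ are $Y_{\alpha\beta}=\tau(E_\alpha FE_\beta F)$. So $\sum_\beta\partial_\beta Y_{\alpha\beta}=\tau(E_\alpha U)$, where $U=\sum_\beta\partial_\beta(FE_\beta F)$. For $G_1,G_2\in\{G,G^*\}$, we have

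$$\sum_\beta\partial_\beta(G_1E_\beta G_2)=-(\tau(G_1)+\tau(G_2))\,G_1G_2 .$$

Expanding $F$ gives

$$U=\tfrac12\big(mG^2+\bar mG^{*2}-2aGG^*\big)=-2aF^2-bJ .$$

**Integration by parts.** We have

$$q(Z+2\sqrt s\,aI)=q(Z)+4\sqrt s\,a\,\tau(F^2Z)+4sa^2\tau(F^2).$$

Multiply by $w=w(D)$. Integrate by parts twice in the first term, and once in the second. The left side of (9) then equals $\mathbf E[wb^2]$ plus $s$ times the expectation of

$$w\big(\operatorname{div}U+4\operatorname{div}(aF^2)+4a^2\tau(F^2)\big)+2n^{-2}\partial_{U+2aF^2}\,w+\sum_{\alpha,\beta}Y_{\alpha\beta}\partial_\alpha\partial_\beta w .$$

By (16),

$$2a\operatorname{div}F^2-b\operatorname{div}J+4a^2\tau(F^2)=2\operatorname{Re}(|m|^2m')-2a^2\operatorname{Re}m'=2b^2\operatorname{Re}m'.$$

So the preceding expression equals $2wb^2\operatorname{Re}m'$ plus the remainder

$$n^{-2}\big(2w\,\partial_{F^2}a-w\,\partial_Jb-2b\,\partial_Jw\big)+\sum_{\alpha,\beta}Y_{\alpha\beta}\partial_\alpha\partial_\beta w. \tag{17}$$

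**The remainder.** Everything in (17) vanishes unless $|m|\le2L$, so assume that this holds. Put $K=(GG^*)^{1/2}$. The matrices $G,F,J,K$ commute. The eigenvalues of $F$ are bounded by the corresponding ones of $K$, and those of $J$ are bounded in absolute value by those of $K^2$. Also

$$\tau(K^j)\le b/\eta^{j-1}\qquad\text{for } j\ge2 .$$

The weight $w$ is a function of $m_1=m$ and $m_2=\eta m'$, and $\partial_Xm_k=-k\eta^{k-1}\tau(G^{k+1}X)$. For $X\in\{F^2,J\}$, this derivative is $O(L/\eta^3)$. So the first part of (17) is $O(L^3/(n^2\eta^3))$.

For the second derivatives, let $M\in\{I,F\}$ and $X_\alpha=M^{1/2}E_\alpha M^{1/2}$, with these directions held fixed. By (15),

$$\sum_\alpha\partial^2_{X_\alpha}m_1=2\tau(G^2M)\tau(GM),$$

$$\sum_\alpha\partial^2_{X_\alpha}m_2=4\eta\,\tau(G^3M)\tau(GM)+2\eta\,\tau(G^2M)^2,$$

$$\sum_\alpha|\partial_{X_\alpha}m_k|^2=k^2\eta^{2k-2}n^{-2}\,\tau(K^{2k+2}M^2).$$

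Take $M=F$. The last sum in (17) is $n^{-2}\sum_\alpha\partial_{X_\alpha}^2w$. By the chain rule and $n\eta\ge1$, this is

$$n^{-2}\,O\Big(L\cdot\frac{L^2}{\eta^3}+L^2\cdot\frac{L}{n^2\eta^5}\Big)=O\Big(\frac{L^3}{n^2\eta^3}\Big).$$

This proves (9).

Now take $M=I$. At every point of $\mathcal H_n$,

$$\sum_\alpha\partial_\alpha^2w=O\Big(L\cdot\frac{L^2}\eta+L^2\cdot\frac L{n^2\eta^3}\Big)=O(L^3/\eta).$$

Since $\frac d{dt}\mathbf E\,w(H+\sqrt t\,Z)=\frac12\mathbf E\sum_\alpha\partial_\alpha^2w(H+\sqrt t\,Z)$, integrating from $0$ to $s$ proves (10). ∎

## C Bounded precision

In §2.2, round each coordinate of each example to the nearest multiple of $d^{-6}$. This takes $O(\log d)$ bits per coordinate, and keeps the examples in the unit ball. For unit $w$, it changes $\langle p,w\rangle$ by at most $d^{-5}$. So in the YES case the margin remains at least $d^{-3/2}$.

In the NO case, scale $w=(x,y,t)$ to unit length. The inequalities (2) then hold up to an additive $O(d^{-4})$. Together with $|w|=1$ and $\|A\|\le3$, they force $t\ge1/2$. Since $d^{-4}=o(\theta)$, we get $|e^*\xi|\le0.06+o(1)<0.1$, and the argument concludes as before.
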